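\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\begin{document}

\title{The Price of Rate Adaptation in Sleep Mode}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sleep windows are made to grow so that a mobile device wakes up less often in light traffic, without knowing the input rate $\lambda$. We determine what this adaptation costs in the $M/G/1$ queue with repeated inhomogeneous vacations. Let $R(\lambda)\ge1$ be the wake-up rate of a policy divided by that of the constant window with the same mean delay. For $0<\alpha<1$, among all deterministic or random vacation sequences whose wake-up rate is $O(\lambda^\alpha)$ as $\lambda\to0$, the least value of $\sup_\lambda R(\lambda)$ is exactly $\pi\alpha/\sin\pi\alpha$. If the sequence may depend on the times to first arrival in the last $k$ cycles, the least value is $\prod_{j>k}(1-\alpha^2/j^2)^{-1}$. Each remembered cycle thus removes one factor from Euler's product. Under every optimal policy, the last window is asymptotically proportional, in light traffic, to the $\alpha$th power of the observed inactivity time. For a weighted sum of wake-ups and waiting, it follows that linearly growing windows have the best light-traffic competitive ratio, $\sqrt{\pi/2}$, among policies without memory. These results are for zero trigger and warm-up times. Their light-traffic forms hold for any fixed values of those times.
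\end{abstract}
\begin{IEEEkeywords}
$M/G/1$ queue with inhomogeneous vacations, power save mode, energy--delay tradeoff, worst case analysis, renewal theorem.
\end{IEEEkeywords}

\section{Introduction}
\label{s:intro}
A mobile device saves energy by turning its radio off and waking up from time to time to check for buffered packets. Each wake-up costs energy, and each sleep window delays the packets that arrive during it. The IEEE 802.16e standard offers two ways of repeating sleep windows.
\begin{itemize}
\item In type I classes the window doubles, up to a cap, after every check that finds nothing. The device therefore wakes up less often when traffic is light.
\item In type II classes the window is constant. An idle device then wakes up at the same rate whatever the traffic.
\end{itemize}

Alouf, Altman and Azad~\cite{qest} and Azad~\cite{azad} model both classes by an $M/G/1$ queue whose successive vacations have different distributions. In~\cite{azad} the response time and the energy gain are derived through stochastic decomposition~\cite{fc}. The protocol parameters are then optimized numerically, for a known input rate and in the worst case over several rates. That paper ends by proposing that the initial window be set from the previous idle period.

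Wake-up scheduling has also been treated as a control problem. Constant windows are optimal for exponential inactivity periods of known rate, but not for hyper-exponential ones~\cite{wd,jsac}. Rules that adapt to measured traffic are proposed in~\cite{ning,jin}. In reliability theory, Keller~\cite{keller} finds the best density of inspections for a known failure law, and a minimax density for an unknown one. The closest result that we know of concerns checkpointing. Sigdel, Yuan and Tzeng~\cite{chore} use an arithmetic sequence of intervals that does not depend on the failure rate, and obtain an overhead about $1.26$ times that of the best periodic rule. This is an upper bound for one schedule. We have not found a matching lower bound over all schedules.

In this paper we ask how strongly a vacation sequence can adapt to an unknown rate while staying efficient at every rate. We measure inefficiency by $R(\lambda)$, the wake-up rate relative to that of the constant window with the same mean delay. We measure adaptation by the exponent $\alpha$ in a wake-up rate of order $\lambda^\alpha$. A policy may be randomized and may remember the times to first arrival in the last $k$ cycles. The vacation sequences of~\cite{azad} have $k=0$. For $0<\alpha<1$ and zero trigger and warm-up times, we prove that the least worst case inefficiency is
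\begin{equation}
\label{e:K}
K_k(\alpha):=\frac{\Gamma(k+1+\alpha)\,\Gamma(k+1-\alpha)}{(k!)^2}
=\prod_{j>k}\Big(1-\frac{\alpha^2}{j^2}\Big)^{-1},
\qquad K_0(\alpha)=\frac{\pi\alpha}{\sin\pi\alpha}.
\end{equation}
We also identify the light-traffic shape of all optimal policies, give a lower bound for finite ranges of rates, and treat the limiting case $\alpha=1$, where geometric windows appear. The case $k=0$, $\alpha=1/2$ shows that the counterpart in our model of the constant of~\cite{chore}, namely $\sqrt{\pi/2}=1.2533\ldots$, cannot be improved.

Our main tool is a renewal inequality in the variable $\log(1/\lambda)$. The form of Theorem~\ref{t:limit}, and the idea of deriving it from a convolution inequality, are borrowed from Kjellberg's refinement of the $\cos\pi\rho$ theorem for entire functions and from Ess\'en's treatment of it~\cite{kj,essen}. That scale-invariant rules tend to be minimax is a classical principle of statistics~\cite{kiefer}. We use no theorem from those works.

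Section~\ref{s:model} defines the policies and Sect.~\ref{s:ana} derives inequalities that all of them obey. Section~\ref{s:app} contains the lower bounds and the policies that meet them. Two optimization problems are solved in Sect.~\ref{s:opt} and discussed in Sect.~\ref{s:res}. Section~\ref{s:conc} lists what remains open.

\section{System Model and Notation}
\label{s:model}
\begin{table}[h]
\centering
\begin{tabular}{ll}
\hline
{\it Symbol} & {\it Meaning}\\
\hline\hline
$V_i$, $\hat V_i$ & Length and end of the $i$th vacation\\
$\zeta$, $I$ & Number of vacations and idle duration in a cycle\\
$\tau_0$; $\tau_1,\dots,\tau_k$ & Current off-time; remembered off-times\\
$S$, $Z$ & $S=\tau_1+\dots+\tau_k$ and $Z=S+\tau_0$\\
$D$ & Mean delay added by the vacations\\
$F$ & Wake-ups per unit of idle time\\
$R$ & Inefficiency, $R=2DF$\\
\hline
\end{tabular}
\caption{Main notation}
\end{table}

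Packets arrive as a Poisson process of rate $\lambda$ and are served exhaustively, in order of arrival. Service times are i.i.d.\ copies of $\sigma$, with $\E[\sigma^2]<\infty$ and $\rho=\lambda\E[\sigma]<1$. A cycle starts whenever the queue empties. Its {\em off-time} $\tau_0$ is the time until the next arrival. The server takes vacations $V_1,V_2,\dots$, which end at the times $\hat V_i=V_1+\dots+V_i$, where $\hat V_0=0$. It resumes service at $I=\hat V_\zeta$, where $\zeta=\min\{i:\hat V_i\ge\tau_0\}$. The trigger time $T_t$ and the warm-up time $T_w$ of~\cite{azad} are zero until Sect.~\ref{s:trigger}.

Let $\tau_1,\dots,\tau_k$ be the off-times of the $k$ preceding cycles, which a device can read from packet time stamps. A {\em policy with memory $k$} is a measurable rule that maps $(\tau_1,\dots,\tau_k)$ and a fresh random seed $\omega$ to a sequence $V_i\in(0,\infty)$ with $\hat V_i\to\infty$. Neither the rule nor the law of $\omega$ depends on $\lambda$. The $V_i$ need not be independent or increasing.

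We write $\P_\lambda$ and $\E_\lambda$ for the law under which $\tau_0,\dots,\tau_k$ are independent exponential variables of rate $\lambda$, independent of $\omega$. It is defined for every $\lambda>0$. Put
\[
m=k+1,\qquad S=\tau_1+\dots+\tau_k,\qquad Z=S+\tau_0 .
\]
Thus $Z$ is the total observed inactivity time, and $\lambda Z$ has the Gamma$(m)$ law. For $r=0,1,2$ define
\begin{equation}
\label{e:M}
M_r(\lambda)=\E_\lambda\Big[\sum_{i=1}^{\zeta}V_i^r\Big]
=\E_\lambda\Big[\sum_{i\ge1}V_i^r e^{-\lambda\hat V_{i-1}}\Big].
\end{equation}
In the notation of~\cite{azad} these are $\E[\zeta]$, $\E[I]$ and $\E[I_a]$.

We will use that $K_k$ increases continuously from $1$ to $K_k(1)=1+1/k$ as $\alpha$ runs over $[0,1]$, with $K_0(1)=\infty$. All logarithms are natural.

\section{Analysis}
\label{s:ana}
Throughout this section the policy is arbitrary and has memory $k$.

\subsection{Response Time and Wake-up Rate}
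Suppose that $M_0$ and $M_2$ are finite. The mean response time is then $\E[T_{M/G/1}]+D$, and the number of wake-ups per unit of time is $(1-\rho)F$, where
\begin{equation}
\label{e:DF}
D=\frac{M_2}{2M_1},\qquad F=\frac{M_0}{M_1}.
\end{equation}
For independent vacations and $k=0$ this is in~\cite{qest,azad}. Appendix~\ref{a:resp} covers the general case.

A constant window $v$ gives $D=v/2$ and $F=1/v$. Compared with the constant window of equal delay, a policy therefore wakes up more often by the factor
\begin{equation}
\label{e:R}
R=2DF=\frac{M_0M_2}{M_1^2}\ge1,
\end{equation}
where the inequality is Cauchy--Schwarz. If $M_0$ or $M_2$ is infinite we set $D=F=R=\infty$.

For $\theta>0$, the {\em rescaled} policy $\theta V_i(\tau_1/\theta,\dots,\tau_k/\theta,\omega)$ has
\begin{equation}
\label{e:scale}
M_r^\theta(\lambda)=\theta^rM_r(\theta\lambda),\qquad
F^\theta(\lambda)=F(\theta\lambda)/\theta,\qquad R^\theta(\lambda)=R(\theta\lambda).
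\end{equation}

\subsection{The Last Vacation}
Assume $R(\lambda)<\infty$. Given the vacation sequence, the event $\zeta=i$ has probability $e^{-\lambda\hat V_{i-1}}(1-e^{-\lambda V_i})\le\lambda V_ie^{-\lambda\hat V_{i-1}}$. Hence
\begin{equation}
\label{e:last}
\E_\lambda[V_\zeta]\le\lambda M_2,\qquad \E_\lambda[1/V_\zeta]\le\lambda M_0 .
\end{equation}
Next, $\tau_0\le I\le\tau_0+V_\zeta$ and $\E_\lambda[V_\zeta]\le\sqrt{M_2}=M_1\sqrt{R/M_0}$. It follows that
\begin{equation}
\label{e:M1}
1-\sqrt{R/M_0}\le\frac1{\lambda M_1}\le1 .
\end{equation}
Since $-\log(1-y)\le2y$ on $[0,1/2]$, we obtain
\begin{equation}
\label{e:fine}
M_0\ge4R\quad\Longrightarrow\quad
\lambda M_1\le2\quad\text{and}\quad
\log\big(\E_\lambda[V_\zeta]\,\E_\lambda[1/V_\zeta]\big)\le\log R+4\sqrt{R/M_0}.
\end{equation}

\subsection{The Number of Vacations}
To use~\eqref{e:fine} we must show that an efficient policy takes many vacations in light traffic. Define a measure $\mu$ on $[1,\infty)\times(0,\infty)$ by
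\[
\int f\,d\mu=\int_{\mathbb R_+^k}\E\Big[\sum_{i\ge1}f(1+S+\hat V_{i-1},V_i)\Big]\,d\tau_1\cdots d\tau_k ,
\]
where the expectation is over $\omega$, and the outer integral is absent if $k=0$. This measure does not depend on the input rate, and~\eqref{e:M} gives
\begin{equation}
\label{e:L}
L_r(u):=u^{-k}e^{-u}M_r(u)=\int v^re^{-us}\,\mu(ds,dv).
\end{equation}
Let $R(\lambda)<\infty$ and $\lambda\le1/2$. The $L_r$ are finite, continuous and decreasing on $[\lambda,\infty)$, and smooth on $(\lambda,\infty)$. The same is true of
\[
H(u):=\int_u^\infty L_2(y)\,dy=\int \frac{v^2}{s}e^{-us}\,d\mu\le L_2(u).
\]
By Cauchy--Schwarz, $L_1^2\le-L_0'H$. We also have $L_1^2=L_0L_2/R=-L_0H'/R$. Therefore
\begin{equation}
\label{e:diff}
-(\log H)'\le-R\,(\log L_0)'\qquad\text{on }(\lambda,\infty).
\end{equation}
For $u\in[\lambda,2\lambda]$, \eqref{e:M1} gives $L_1(u)\ge e^{-1}(2\lambda)^{-k-1}$, and \eqref{e:R} gives $L_2(u)\ge L_1(u)^2/L_0(\lambda)$. Integrating over this interval yields
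\begin{equation}
\label{e:H}
H(\lambda)L_0(\lambda)\ge c_0\lambda^{-2k-1},\qquad c_0=e^{-2}4^{-k-1}.
\end{equation}

\begin{lemma}
\label{l:growth}
Suppose that $R\le\kappa$ on $[\lambda,\Lambda]$, where $2\lambda\le\Lambda$. Then
\[
M_0(\lambda)\ge c_1\frac{F(\Lambda)}{\Lambda}\Big(\frac\Lambda\lambda\Big)^{\eta},
\qquad \eta=\frac{k+1-k\kappa}{\kappa+1},
\]
where $c_1>0$ depends only on $k$ and $\kappa$. The exponent $\eta$ is positive when $\kappa<K_k(1)$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{e:scale} we may take $\Lambda=1$. Integrating~\eqref{e:diff} gives $H(\lambda)\le H(1)(L_0(\lambda)/L_0(1))^\kappa$. Since $M_1(1)\ge1$ and $\kappa\ge1$,
\[
H(1)\le L_2(1)\le\kappa L_1(1)^2/L_0(1)\le\kappa M_1(1)^{\kappa+1}/L_0(1).
\]
Combining these bounds with~\eqref{e:H}, we get
\[
c_0\lambda^{-2k-1}\le\kappa\big(eL_0(\lambda)/F(1)\big)^{\kappa+1}.
\]
The claim follows because $M_0(\lambda)\ge\lambda^kL_0(\lambda)$ and $\eta=(2k+1)/(\kappa+1)-k$.
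\end{IEEEproof}

\subsection{Comparison of Input Rates}
Fix $\alpha\in(0,1)$. Let $c_\pm=\Gamma(m\pm\alpha)/\Gamma(m)$, so that $c_+c_-=K_k(\alpha)$. With $x=\log(1/\lambda)$, define
\[
p(x)=\log\frac{\lambda^{\alpha}\E_\lambda[V_\zeta]}{c_+},\qquad
q(x)=\log\frac{\lambda^{-\alpha}\E_\lambda[1/V_\zeta]}{c_-},\qquad
\xi=\log\frac{V_\zeta}{Z^\alpha}.
\]
Suppose that $p(x)$ and $q(x)$ are finite. The vector $(\tau_0,\dots,\tau_k)$ has density $\lambda^me^{-\lambda Z}$, so $\lambda^{-m}\E_\lambda[V_\zeta]$ is the Laplace transform of a positive measure. Hence $p$ is finite and continuous on $(-\infty,x]$, and
\begin{equation}
\label{e:lip}
p(x-u)\le p(x)+(m+\alpha)u,\qquad u\ge0 .
\end{equation}

Let $\P_\lambda^\pm$ be the probability with density $(\lambda Z)^{\pm\alpha}/c_\pm$ with respect to $\P_\lambda$. Then
\begin{equation}
\label{e:tilt}
e^{p(x)}=\E_\lambda^+[e^{\xi}],\qquad e^{q(x)}=\E_\lambda^-[e^{-\xi}].
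\end{equation}
Under $\P_\lambda^\pm$ the variable $\lambda Z$ has the Gamma$(m\pm\alpha)$ law. It is independent of $(\tau_0/Z,\dots,\tau_k/Z,\omega)$, whose law depends neither on $\lambda$ nor on the sign.

Let $U>0$ be such that $e^{-U}$ has the Beta$(m-\alpha,2\alpha)$ law. Then $U$ has a density and an exponential tail. The product of $e^{-U}$ and an independent Gamma$(m+\alpha)$ variable is Gamma$(m-\alpha)$. Consequently $\P_\lambda^-$ is a mixture of the laws $\P^+$ at higher input rates:
\begin{equation}
\label{e:mix}
\P_\lambda^-=\int\P^+_{\lambda e^u}\,\P(U\in du).
\end{equation}

The variable $\xi$ is $\P^-_\lambda$-integrable. Its negative part is at most $e^{-\xi}$. Its positive part has $\P^+_{\lambda e^u}$-mean at most $\log(1+e^{p(x-u)})$, which grows at most linearly in $u$ by~\eqref{e:lip}. We may therefore apply Jensen's inequality to both identities in~\eqref{e:tilt} and use~\eqref{e:mix}. This gives the central inequality of the paper:
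\begin{equation}
\label{e:key}
-q(x)\le\E_\lambda^-[\xi]\le\E[p(x-U)].
\end{equation}

\subsection{The Renewal Inequality}
By~\eqref{e:key}, an upper bound on $p+q$ is also an upper bound on $p(x)-\E[p(x-U)]$. Let $\nu=\sum_{n\ge0}\P(U_1+\dots+U_n\in\cdot)$ be the renewal measure of $U$. We use two standard facts~\cite[Ch.~XI]{feller}. First, $\nu([t,t+1])\le\nu([0,1])<\infty$ for all $t$. Second, since $U$ is non-lattice with finite mean, Blackwell's theorem gives $\nu([t,t+\delta])\to\delta/\E[U]$ as $t\to\infty$, for every $\delta>0$.

\begin{lemma}
\label{l:ren}
Let $C,\beta>0$. Suppose that $p(x)+q(x)\le Ce^{-\beta(x-x_0)}$ on an interval $[x_0,x_1]$ or $[x_0,\infty)$. Then $p\le p(x_0)+C'$ on that interval, where $C'$ depends only on $k,\alpha,C,\beta$. If the interval is unbounded, $p(x)$ has a limit in $[-\infty,\infty)$ as $x\to\infty$.
\end{lemma}
\begin{IEEEproof}
Put $h(t)=p(x_0+t)-p(x_0)$. For $x_0+t$ in the interval, define the locally bounded function
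\[
g(t)=h(t)-\E[h(t-U);\,U\le t].
\]
By~\eqref{e:key}, and by~\eqref{e:lip} at $x_0$,
\[
g(t)\le Ce^{-\beta t}+\E[h(t-U);\,U>t]\le Ce^{-\beta t}+(m+\alpha)\E[(U-t)^+]=:\bar g(t).
\]
The function $\bar g$ is decreasing and integrable. Iterating the definition of $g$ gives $h(t)=\int_{[0,t]}g(t-s)\,\nu(ds)$. Hence $h(t)\le\nu([0,1])\sum_{j\ge0}\bar g(j)=:C'$.

Now let the interval be unbounded and let $0<\delta\le1$. As $t\to\infty$,
\[
\frac1\delta\int_t^{t+\delta}h(y)\,dy=\frac1\delta\int_0^\infty g(s)\,\nu([t-s,t-s+\delta])\,ds
\longrightarrow\frac1{\E[U]}\int_0^\infty g(s)\,ds\in[-\infty,\infty).
\]
Here we use dominated convergence for the positive part of $g$. For the negative part we use dominated convergence if it is integrable, and Fatou's lemma if it is not. By~\eqref{e:lip},
\[
\frac1\delta\int_{t-\delta}^th(y)\,dy-(m+\alpha)\delta\le h(t)\le\frac1\delta\int_t^{t+\delta}h(y)\,dy+(m+\alpha)\delta .
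\]
Letting $t\to\infty$ and then $\delta\to0$ completes the proof.
\end{IEEEproof}

\section{Application to Power Saving}
\label{s:app}
When each wake-up costs a fixed amount of energy, the part of the consumption that depends on the policy is proportional to $F$. We first bound how fast $F$ can fall with the traffic, and then turn to specific windows.

\subsection{Limits on the Energy Saving}
The first bound holds on a finite range of rates, uniformly over policies. It therefore applies also to windows that are capped, as they are in the standard.

\begin{theorem}
\label{t:finite}
For $k\ge0$, $0<\alpha<1$ and $b>0$ there is $c=c(k,\alpha,b)\in(0,1)$ with the following property. If a policy with memory $k$ has $F(\Lambda)\ge b\Lambda$ and $R\le K_k(\alpha)$ on $[\lambda,\Lambda]$, where $\lambda\le c\Lambda$, then
\[
F(\lambda)\ge c\,F(\Lambda)\,(\lambda/\Lambda)^\alpha .
\]
\end{theorem}
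\begin{IEEEproof}
Rescale so that $\Lambda=1$, and write $K=K_k(\alpha)$. Take $c_1$ and $\eta>0$ from Lemma~\ref{l:growth} with $\kappa=K$. Choose $u_0\le1/2$ such that $c_1bu_0^{-\eta}\ge4K$, and assume $\lambda\le u_0$.

For $u\in[\lambda,u_0]$ the lemma gives $M_0(u)\ge4K(u_0/u)^\eta$. By~\eqref{e:fine}, $uM_1(u)\le2$, and $p+q\le2(u/u_0)^{\eta/2}$ at the point $\log(1/u)$. Lemma~\ref{l:ren} now yields
\[
\lambda^\alpha\E_\lambda[V_\zeta]\le e^{C'}u_0^\alpha\E_{u_0}[V_\zeta].
\]
On $[\lambda,u_0]$, \eqref{e:last} gives
\[
F(u)\ge\frac{uM_0(u)}2\ge\frac1{2\E_u[V_\zeta]},\qquad
\E_u[V_\zeta]\le uM_1(u)\frac{R(u)}{F(u)}\le\frac{2K}{F(u)}.
\]
Hence $F(\lambda)\ge e^{-C'}(4K)^{-1}(\lambda/u_0)^\alpha F(u_0)$. Finally, $F(u_0)\ge u_0M_0(u_0)/2\ge c_1u_0F(1)/2$ by Lemma~\ref{l:growth}.
\end{IEEEproof}

In light traffic the bound becomes a limit, and a policy can meet it in only one way. Let $n(t)=\max\{i:\hat V_i\le t\}$ be the number of wake-ups scheduled by time $t$.

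\begin{theorem}
\label{t:limit}
Let $0<\alpha<1$. Suppose that a policy with memory $k$ satisfies $R(\lambda)\le K_k(\alpha)+O(\lambda^\beta)$ as $\lambda\to0$, for some $\beta>0$. Then
\[
F_0=\lim_{\lambda\to0}F(\lambda)/\lambda^\alpha\quad\text{exists in }(0,\infty].
\]
If $F_0<\infty$, then $R(\lambda)\to K_k(\alpha)$, and $V_\zeta/Z^\alpha\to c_-/F_0$ in $\P_\lambda$-probability. If in addition $k=0$, then $n(t)/t^{1-\alpha}\to F_0/\Gamma(2-\alpha)$ in $L^1$ as $t\to\infty$.
\end{theorem}
\begin{IEEEproof}
Write $K=K_k(\alpha)$ and take $\kappa\in(K,K_k(1))$. Since $R\le\kappa$ near $0$, Lemma~\ref{l:growth} gives $1/M_0=O(\lambda^\eta)$ with $\eta>0$. By~\eqref{e:M1}, $\lambda M_1\to1$. By~\eqref{e:fine}, the hypothesis of Lemma~\ref{l:ren} holds on some $[x_0,\infty)$, with exponent $\min(\beta,\eta/2)$. So $p$ is bounded above there and tends to some $\gamma\in[-\infty,\infty)$.

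By~\eqref{e:lip}, $p(x-U)$ is at most a constant plus $(m+\alpha)U$ for $x\ge x_0$. Fatou's lemma and~\eqref{e:key} give
\begin{equation}
\label{e:fatou}
\limsup_{x\to\infty}\E[p(x-U)]\le\gamma,\qquad\liminf_{x\to\infty}q(x)\ge-\gamma .
\end{equation}
From~\eqref{e:last} we have
\begin{equation}
\label{e:two}
\frac{F}{\lambda^\alpha}\ge\frac{c_-e^{q}}{\lambda M_1},\qquad
2\lambda^\alpha D\ge\frac{c_+e^{p}}{\lambda M_1}.
\end{equation}
If $\gamma=-\infty$, then $F/\lambda^\alpha\to\infty$. Otherwise the left sides in~\eqref{e:two} have lower limits at least $c_-e^{-\gamma}$ and $c_+e^\gamma$. Their product is $R$, whose upper limit is at most $K=c_+c_-$. Both must therefore converge to these values. Thus $F_0=c_-e^{-\gamma}$ and $R\to K$.

Still with $\gamma$ finite, $p+q\le o(1)$ and~\eqref{e:fatou} give $q\to-\gamma$. Then~\eqref{e:key} gives $\E^-_\lambda[\xi]\to\gamma$, so by~\eqref{e:tilt}
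\[
\E^-_\lambda\big[e^{\gamma-\xi}-1-(\gamma-\xi)\big]\to0 .
\]
The function $e^y-1-y$ is nonnegative, and bounded away from zero outside any neighborhood of $0$. Hence $\xi\to\gamma$ in $\P^-_\lambda$-probability. For any event $A$ and any $y>0$ we have $\P_\lambda(A)\le\P_\lambda(\lambda Z>y)+c_-y^\alpha\P_\lambda^-(A)$, and the law of $\lambda Z$ is fixed. So the convergence also holds in $\P_\lambda$-probability.

Finally let $k=0$, and let $v(s)$ be the length of the scheduled vacation that covers time $s$. Then $V_\zeta=v(Z)$. Under $\P^-_\lambda$ the positive variable $e^{-\xi}$ tends to $e^{-\gamma}$ in probability, and its mean has the same limit. Therefore
\[
\frac{\lambda^{1-\alpha}}{c_-}\int_0^\infty e^{-\lambda s}\,\E\Big|\frac1{v(s)}-\frac{e^{-\gamma}}{s^{\alpha}}\Big|\,ds
=\E_\lambda^-\big|e^{-\xi}-e^{-\gamma}\big|\to0 .
\]
Take $\lambda=1/t$ and use $|n(t)-\int_0^tds/v(s)|\le1$. This shows that $n(t)/t^{1-\alpha}$ tends in $L^1$ to $e^{-\gamma}/(1-\alpha)=F_0/\Gamma(2-\alpha)$.
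\end{IEEEproof}

\subsection{Sleep Windows Grow Polynomially}
Theorem~\ref{t:limit} points to windows proportional to the $\alpha$th power of the inactivity observed so far. To keep $R$ below its limit at every rate, we flatten this power near the origin:
\begin{equation}
\label{e:poly}
V_i=\varepsilon\,w(S+\hat V_{i-1}),\qquad w(s)=(1+s^\delta)^{\alpha/\delta},\qquad\delta=\frac{1-\alpha}2 .
\end{equation}
The computation in Appendix~\ref{a:poly} gives the following result.

\begin{theorem}
\label{t:attain}
Let $k\ge0$, $0<\alpha<1$ and $0<F_0<\infty$. For small enough $\varepsilon>0$, a rescaling of the deterministic policy~\eqref{e:poly} has $R(\lambda)<K_k(\alpha)$ for every $\lambda>0$, and $F(\lambda)\sim F_0\lambda^\alpha$ as $\lambda\to0$.
\end{theorem}

For $k=0$ and $\alpha=1/2$, the linear windows $V_i=iT_{\min}$ already have the optimal limit. For them $M_r=e^{\lambda T_{\min}/8}T_{\min}^r\sum_{i\ge1}i^re^{-\lambda T_{\min}(i-1/2)^2/2}$. Comparing this unimodal sum with an integral gives
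\[
M_r=\tfrac12T_{\min}^r\,\Gamma\big(\tfrac{r+1}2\big)\Big(\frac2{\lambda T_{\min}}\Big)^{(r+1)/2}\big(1+O(\sqrt\lambda)\big),
\]
and hence
\begin{equation}
\label{e:lin}
F=\sqrt{\frac{\pi\lambda}{2T_{\min}}}\,\big(1+O(\sqrt\lambda)\big),\qquad R=\frac\pi2+O(\sqrt\lambda).
\end{equation}

\subsection{Sleep Windows Grow Geometrically}
We now take the type I windows $V_i=a^{i-1}T_{\min}$, with $a>1$ and no cap.

\subsubsection*{Dynamic initial window}
Let $k\ge1$ and set $T_{\min}=(a-1)S$. Then $\hat V_j=(a^j-1)S$, and
\[
M_r=\sum_{j\ge0}(a-1)^ra^{rj}\,\E_\lambda\big[S^re^{-\lambda(a^j-1)S}\big]
=\Big(\frac{a-1}\lambda\Big)^r\frac{\Gamma(k+r)}{\Gamma(k)}\,\frac1{1-a^{-k}} .
\]
For every $\lambda>0$ and every $a>1$ we thus have exactly
\begin{equation}
\label{e:dyn}
F=\frac{\lambda}{(a-1)k},\qquad R=1+\frac1k=K_k(1).
\end{equation}

\subsubsection*{Fixed initial window}
Let $k=0$ and $y=\lambda T_{\min}/(a-1)$. Then $M_r=e^yT_{\min}^r\sum_{j\ge0}a^{rj}e^{-ya^j}$. As $\lambda\to0$ we get $\E_\lambda[\zeta]\sim\log(1/\lambda)/\log a$ and
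\begin{equation}
\label{e:geo}
\frac{R(\lambda)}{\log(1/\lambda)}=\frac{\phi_2(y)}{\phi_1(y)^2}+o(1),\qquad
\phi_r(y)=(\log a)\sum_{j\in\mathbb Z}(ya^j)^re^{-ya^j}.
\end{equation}
For $r=1,2$, the function $\phi_r$ is a Riemann sum of mesh $\log a$ for $\int e^{rt-e^t}dt=1$. The integrand has bounded variation, so $\phi_r\to1$ uniformly as $a\downarrow1$. The constant $1$ in the next bound is therefore the best possible.

\begin{proposition}
\label{p:log}
Every policy with memory $0$ and $\E_\lambda[\zeta]=O(\log(1/\lambda))$ as $\lambda\to0$ has
$\limsup_{\lambda\to0}R(\lambda)/\log(1/\lambda)\ge1$.
\end{proposition}
\begin{IEEEproof}
Otherwise $R(e^{-x})\le\theta x$ for all $x\ge x_0$, with some $\theta\in(0,1)$ and $x_0\ge1$. Let $f(x)=\log L_0(e^{-x})$ and $g(x)=f(x)+\log H(e^{-x})$. By~\eqref{e:diff} and~\eqref{e:H}, $g'\le(1+\theta x)f'$ and $g(x)\ge x+\log c_0$. Integration by parts gives
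\[
f(x)-f(x_0)\ge\Big[\frac{g(t)}{1+\theta t}\Big]_{x_0}^x+\int_{x_0}^x\frac{\theta g(t)}{(1+\theta t)^2}\,dt
\ge\frac{\log x}\theta-O(1).
\]
So $M_0\ge L_0$ is at least a positive multiple of $x^{1/\theta}$, which contradicts $M_0=O(x)$.
\end{IEEEproof}

\section{Exploiting the Analytical Results}
\label{s:opt}
\subsection{Constrained Optimization Problem}
Suppose that the designer prescribes how fast the wake-up rate must vanish with the traffic, and wants the least waste at the worst rate. Over policies with memory $k$, the program is
\begin{equation}
\label{e:prog}
\text{minimize}\quad\sup_{\lambda>0}R(\lambda),\qquad
\text{subject to}\quad F(\lambda)=O(\lambda^\alpha)\text{ as }\lambda\to0 .
\end{equation}

\begin{theorem}
\label{t:main}
For $k\ge0$ and $0<\alpha\le1$, the value of~\eqref{e:prog} is $K_k(\alpha)$, and it is attained whenever it is finite. The value is the same if $\sup_{\lambda>0}$ is replaced by $\limsup_{\lambda\to0}$. If $\alpha<1$, every solution of~\eqref{e:prog} satisfies the conclusions of Theorem~\ref{t:limit} with $F_0<\infty$.
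\end{theorem}
\begin{IEEEproof}
Suppose that $\limsup_{\lambda\to0}R<K_k(\alpha)$. Then $R\le K_k(\alpha')$ near $0$ for some $\alpha'\in(0,\alpha)$. By Theorem~\ref{t:limit}, $F/\lambda^{\alpha'}$ stays away from zero, so the policy is not feasible. The value $K_k(\alpha)$ is attained by Theorem~\ref{t:attain} if $\alpha<1$, and by~\eqref{e:dyn} if $\alpha=1$ and $k\ge1$. The last assertion follows from Theorem~\ref{t:limit}.
\end{IEEEproof}

In particular, restricting the supremum to the stable rates $\lambda<1/\E[\sigma]$ does not change the value.

\subsection{Worst Case Analysis}
Now charge $C_{\rm w}>0$ for each wake-up, and $C_{\rm d}>0$ for each unit of delay added to a packet. The cost per unit of time is $J=C_{\rm w}(1-\rho)F+C_{\rm d}\lambda D$. By the arithmetic--geometric mean inequality,
\begin{equation}
\label{e:J}
J\ge J^*\sqrt R,\qquad J^*(\lambda)=\sqrt{2C_{\rm w}C_{\rm d}\lambda(1-\rho)} .
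\end{equation}
A designer who knows $\lambda$ achieves $J^*$ with a constant window.

\begin{corollary}
\label{c:ratio}
Over policies with memory $k$, the least value of $\limsup_{\lambda\to0}J/J^*$ is
\[
\sqrt{K_k(1/2)}=\prod_{j>k}\frac{2j}{\sqrt{4j^2-1}} .
\]
For $k=0$ it equals $\sqrt{\pi/2}$ and is attained by $V_i=2iC_{\rm w}/C_{\rm d}$.
\end{corollary}
\begin{IEEEproof}
A finite upper limit forces $F=O(\sqrt\lambda)$. The lower bound then follows from~\eqref{e:J} and Theorem~\ref{t:main}. For the upper bound, apply Theorem~\ref{t:attain} with $\alpha=1/2$ and $F_0^2=K_k(1/2)C_{\rm d}/(2C_{\rm w})$. By Theorem~\ref{t:limit}, $R\to K_k(1/2)$. The two terms of $J$ are then asymptotically equal, so~\eqref{e:J} is asymptotically an equality. By~\eqref{e:lin}, the stated linear windows have these same limits when $k=0$.
\end{IEEEproof}

\section{Results and Discussion}
\label{s:res}
\subsection{Impact of the Exponent and of the Memory}
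\begin{table}[h]
\centering
\caption{Least inefficiency and least light-traffic competitive ratio}
\label{t:values}
\begin{tabular}{|c||c|c|c|c||c|}
\hline
$k$ & $K_k(1/4)$ & $K_k(1/2)$ & $K_k(3/4)$ & $K_k(1)$ & $\sqrt{K_k(1/2)}$\\
\hline
0 & 1.111 & 1.571 & 3.332 & $\infty$ & 1.253\\
1 & 1.041 & 1.178 & 1.458 & 2 & 1.085\\
2 & 1.025 & 1.104 & 1.253 & 1.5 & 1.051\\
3 & 1.018 & 1.074 & 1.175 & 1.333 & 1.036\\
\hline
\end{tabular}
\end{table}
Table~\ref{t:values} evaluates~\eqref{e:K}. Mild adaptation is cheap, since $K_0(\alpha)=1+\pi^2\alpha^2/6+O(\alpha^4)$. The first remembered cycle is the most valuable one. It lowers the excess cost in Corollary~\ref{c:ratio} from $25.3\%$ to $8.5\%$. All finite entries are attained by deterministic policies. Random windows, such as the exponentially distributed ones of~\cite{azad}, therefore bring no gain under these criteria.

\subsection{Impact of the Initial Window in Type I Classes}
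By~\eqref{e:geo}, uncapped doubling from a fixed $T_{\min}$ wastes a factor of order $\log(1/\lambda)$. By Proposition~\ref{p:log}, no policy without memory avoids this loss while taking as few vacations. Setting $T_{\min}$ equal to the previous off-time, and doubling as before, gives $R=2$ at every rate by~\eqref{e:dyn}. By Theorem~\ref{t:main}, no policy with memory $1$ and $F=O(\lambda)$ has a better worst case.

\subsection{Impact of the Trigger Time and of the Warm-up}
\label{s:trigger}
Let $T_t,T_w\ge0$ be fixed. The server now sleeps only if nothing arrives during the first $T_t$ time units of the cycle, which has probability ${\cal L}=e^{-\lambda T_t}$. In that case it also warms up for a time $T_w$ before serving, and we measure $\tau_0$ from the start of sleep. Conditioning on this event in Appendix~\ref{a:resp} shows that~\eqref{e:DF} holds with $M_r$ replaced by
\[
\bar M_0={\cal L}M_0,\qquad
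\bar M_1=\frac{1-{\cal L}}\lambda+{\cal L}(M_1+T_w),\qquad
\bar M_2={\cal L}(M_2+2T_wM_1+T_w^2).
\]
For $T_t,T_w>0$ this differs from the expression in~\cite{azad}. There the arrivals of the idle and warm-up periods are treated as independent, although both depend on whether sleep was triggered.

Since $M_1\ge1/\lambda$, the new metrics satisfy
\[
\bar F=F\,(1+O(\lambda)),\qquad \bar D=(D+T_w)(1+O(\lambda)),\qquad \bar R=(R+2T_wF)(1+O(\lambda)).
\]
The hypothesis of Theorem~\ref{t:limit} may therefore be placed on $\bar R$. Moreover $\bar R/R\to1$ whenever $F\to0$, and an added cost $O(\lambda)$ is negligible against $J^*$. So the light-traffic values in Theorem~\ref{t:main} and Corollary~\ref{c:ratio} are unchanged. We do not claim that the upper bounds then hold at every rate.

\section{Conclusion and Perspectives}
\label{s:conc}
For Poisson arrivals and policies that remember $k$ off-times, we have found the exact price of making the wake-up rate fall like $\lambda^\alpha$, $0<\alpha\le1$. It is the tail of Euler's product for $\pi\alpha/\sin\pi\alpha$. Polynomial windows attain it for $\alpha<1$. Geometric windows with a dynamic initial value attain it for $\alpha=1$ and $k\ge1$. Two directions remain open.

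\paragraph{Recursive memory}
The rule suggested in~\cite{azad} computes $T_{\min}$ from the previous $V_\zeta$, which itself depends on the previous $T_{\min}$. Such a recursion can carry information across arbitrarily many cycles, and our lower bounds do not cover it.

\paragraph{Bursty traffic}
The mixture identity~\eqref{e:mix} relies on exponential off-times. For other arrival processes constant windows need not be optimal even when the statistics are known, so both the benchmark and the constant would change.

\appendices
\section{Computation of the Response Time}
\label{a:resp}
By the strong Markov property, each cycle may be driven by its own independent copy of the input and of the seed. After the first $k$ cycles, the cycles form a stationary $k$-dependent sequence. By the ergodic theorem, long-run averages are ratios of expectations over one cycle.

Let $N$ be the queue size when service resumes. Given the vacation sequence, the event $\zeta\ge i$ is independent of the arrivals in the $i$th window. Only one of the windows used contains arrivals. Summing over windows gives $\E[N]=\lambda M_1$ and $\E[N(N-1)]=\lambda^2M_2$. In the same way, the area under the queue size during the idle period has mean $\lambda M_2/2$.

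The busy period splits into $N$ ordinary $M/G/1$ busy periods. On average each lasts $\E[\sigma]/(1-\rho)$, serves $1/(1-\rho)$ packets, and has area $\E[T_{M/G/1}]/(1-\rho)$. During the $j$th of them, $N-j$ further packets wait. The mean area of a cycle is therefore
\[
\frac{\lambda M_2}2+\frac{\lambda M_1\E[T_{M/G/1}]}{1-\rho}+\frac{\lambda^2M_2\E[\sigma]}{2(1-\rho)}
=\frac{\lambda M_1}{1-\rho}\Big(\E[T_{M/G/1}]+\frac{M_2}{2M_1}\Big).
\]
On average a cycle serves $\lambda M_1/(1-\rho)$ packets, lasts $M_1/(1-\rho)$, and contains $M_0$ wake-ups. This proves~\eqref{e:DF}.

\section{Computation of $R$ for Polynomial Windows}
\label{a:poly}
We prove Theorem~\ref{t:attain}. Write $K=K_k(\alpha)$ and $s_i=S+\hat V_i$. The function $w$ is increasing, with $w(0)=1$.

\subsubsection*{Bounds on the sums}
Using $y\ge1+\log y$ in the second estimate, we have
\[
V_i^2\le\varepsilon\int_{s_{i-1}}^{s_i}w(s)\,ds,\qquad
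\int_{s_{i-1}}^{s_i}\frac{ds}{\varepsilon w(s)}\ge\frac{w(s_{i-1})}{w(s_i)}\ge1-\log\frac{w(s_i)}{w(s_{i-1})}.
\]
Sum these over $i<\zeta$, and note that $s_{\zeta-1}\le Z$ and $V_\zeta\le\varepsilon w(Z)$. Since $\lambda\E_\lambda[\int_S^Zf(s)\,ds]=\E_\lambda[f(Z)]$ for $f\ge0$, we obtain
\begin{align}
\lambda M_2&\le\varepsilon\,\E_\lambda[w(Z)]+\varepsilon^2\lambda\,\E_\lambda[w(Z)^2],\label{e:b2}\\
\lambda M_0&\le\varepsilon^{-1}\E_\lambda[1/w(Z)]+\lambda\big(1+\E_\lambda[\log w(Z)]\big).\label{e:b0}
\end{align}
In particular $R$ is finite everywhere. As $\lambda\to\infty$, $\E_\lambda[w(Z)]\to1<K$. Fix $\Lambda$ such that $\E_\Lambda[w(Z)]<K$. The positive constants $C,c,c'$ below depend only on $k$, $\alpha$ and $\Lambda$.

\subsubsection*{Rates above $\Lambda$}
The measure $\mu$ in~\eqref{e:L} is carried by the increasing curve $v=\varepsilon w(s-1)$. The derivative of $M_2/M_1=L_2/L_1$ is minus the covariance of $v$ and $s$ under the probability proportional to $ve^{-\lambda s}\mu$. Hence $M_2/M_1$ is nonincreasing. Also $F\le1/\varepsilon$, because every window is at least $\varepsilon$. By~\eqref{e:M1} and~\eqref{e:b2}, for $\lambda\ge\Lambda$,
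\[
R(\lambda)\le\varepsilon^{-1}\Lambda M_2(\Lambda)\le\E_\Lambda[w(Z)]+\varepsilon\Lambda\,\E_\Lambda[w(Z)^2].
\]
This is less than $K$ for small $\varepsilon$.

\subsubsection*{Rates below $\Lambda$}
Put $G=\lambda Z$. For $\lambda\le\Lambda$ we have $G^\alpha\le\lambda^\alpha w(Z)\le(\Lambda^\delta+G^\delta)^{\alpha/\delta}$. So in each of~\eqref{e:b2} and~\eqref{e:b0}, the ratio of the second term to the first is at most a constant times $\varepsilon\lambda^{1-\alpha}(1+|\log\lambda|)$. As $1-\alpha=2\delta$, this is at most $C\varepsilon\lambda^\delta$. With $\lambda M_1\ge1$ we get
\begin{equation}
\label{e:b3}
R(\lambda)\le\E_\lambda[w(Z)]\,\E_\lambda[1/w(Z)]\,(1+C\varepsilon\lambda^\delta)^2 .
\end{equation}
If $G'$ is an independent copy of $G$, then
\[
\E_\lambda[w(Z)]\,\E_\lambda[1/w(Z)]=\E\Big[\cosh\Big(\log\frac{w(G'/\lambda)}{w(G/\lambda)}\Big)\Big],\qquad
K=\E\Big[\cosh\Big(\alpha\log\frac{G'}G\Big)\Big].
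\]
The logarithmic slope $d\log w/d\log s=\alpha-\alpha/(1+s^\delta)$ lies in $[0,\alpha]$. So the first integrand never exceeds the second.

For $s\le4/\lambda$ the slope is at most $\alpha(1-c\lambda^\delta)$, where $c=1/(\Lambda^\delta+4^\delta)$. Consider the event $\{1\le G\le2,\ 3\le G'\le4\}$, whose probability is positive and does not depend on $\lambda$. On it, convexity of $\cosh$ shows that the two integrands differ by at least $c\lambda^\delta(\cosh(\alpha\log\frac32)-1)$. Hence
\[
\E_\lambda[w(Z)]\,\E_\lambda[1/w(Z)]\le K(1-c'\lambda^\delta).
\]
By~\eqref{e:b3}, $R(\lambda)\le K\exp((2C\varepsilon-c')\lambda^\delta)<K$ once $\varepsilon<c'/(2C)$.

\subsubsection*{The wake-up rate}
Since $\E_\lambda[1/w(Z)]\le c_-\lambda^\alpha$, \eqref{e:b0} gives $F\le\lambda M_0=O(\lambda^\alpha)$. By Theorem~\ref{t:limit}, $F/\lambda^\alpha$ has a positive finite limit. Rescaling as in~\eqref{e:scale} preserves the bound on $R$ and multiplies this limit by $\theta^{\alpha-1}$, so the limit can be made equal to $F_0$. \hfill$\blacksquare$

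\end{document}
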